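\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\sd}{s^\dagger}
\newcommand{\be}[1]{\mathbf e_{\mathsf{#1}}}

\begin{document}

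\title{A KL Penalty Is Learnable but a KL Budget Is Not:\\ Sharp Limits for Robust MDPs with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a $d$-rectangular linear robust Markov decision process, the robust return with a KL \emph{penalty} toward a reference policy can be optimized from a number of episodes that does not depend on the number of states. We show that this guarantee does not extend to a KL \emph{budget}. The budgeted problem requires $\Omega(|\cS|)$ episodes even with five features, two actions, a fail state and uniform exploration. This holds whether the transitions are constrained or penalized. For total variation balls of radius $\rho$ and horizon $H$, we then determine the best guarantee that does not depend on $|\cS|$. If the budget is measured in the source domain and may be exceeded by a factor $\kappa\ge1$, the unavoidable loss of robust return is $\Theta(\kappa^{-1}\min\{\rho H^2,H,\rho^{-1}\log(e\kappa)\})$. If the budget must hold in every target domain, the loss is $\Theta(\kappa^{-1}\min\{\rho H^2,1/\rho\})$ until $\kappa$ reaches the order of $\min\{H,1/\rho\}$, and is zero beyond that order. Softmax policies with a tuned temperature schedule attain these rates from polynomially many episodes.
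\end{abstract}

\section{INTRODUCTION}

A policy trained in a simulator is often asked to tolerate errors in the dynamics and to stay near a trusted reference policy. \citet{gu} combine the two requirements under linear function approximation. They model the change of dynamics either by a constraint, which gives a distributionally robust MDP (DRMDP), or by a penalty, which gives a robust regularized MDP (RRMDP). Under a fail-state assumption and a uniform exploration assumption, they state one suboptimality bound for both models. The bound does not involve the number of states.

Their treatment of the policy is less symmetric, since closeness to the reference is enforced only by a KL penalty. The safety applications and trust-region methods that motivate the model call for a constraint: maximize the robust return while the total KL divergence is at most $B$. Without robustness, Lagrange duality turns this constraint into a penalty. This suggests the question:

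\begin{center}
\emph{Does the state-independent guarantee survive when the KL penalty becomes a KL budget,\\ and if not, how much is lost?}
\end{center}

It does not survive. In the penalized objective, one adversary weights both the reward and the divergence at a state. The weight cancels, and the optimal policy is a softmax of the features. Under a budget, reward and divergence are weighted by different kernels. Divergence spent on trajectories that the adversary removes is wasted, and the features need not show which states lie on those trajectories.

\textbf{The contributions} of this paper are the following.
\begin{itemize}[nosep,leftmargin=*]
\item For both DRMDPs and RRMDPs, we construct instances that satisfy all assumptions of \citet{gu} and need $\Omega(|\cS|)$ episodes. This remains true if the learner may overspend by any fixed factor and seeks only a fixed fraction of the possible improvement over the reference (Theorem~\ref{thm:fraction}).
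\item For DRMDPs, we determine up to absolute constants the best trade-off between overspending and lost return that is possible without dependence on $|\cS|$ (Corollary~\ref{cor:frontier}). We do so for budgets measured in the source domain and for budgets that must hold in every target domain.
\item We show that the penalized softmax policies, with a temperature that may vary over the horizon, attain this trade-off. With a cap on the divergence at each state, they also attain zero loss once a target-domain budget is inflated by $6\min\{H,1/\rho\}$ (Theorem~\ref{thm:upper}).
\end{itemize}

\paragraph{Notations:} We write $[n]=\{1,\dots,n\}$, $\mu V=\EE_{s\sim\mu}V(s)$ and $[V]_t=\min\{V,t\}$. The point mass at $s$ is $\delta_s$, the $i$-th basis vector is $\mathbf e_i$, and $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. Logarithms are natural unless a base is shown. The relation $\asymp$ hides absolute constants only.

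\section{RELATED WORK}

\paragraph{Robust linear MDPs}
The $d$-rectangular model goes back to \citet{goyal} and \citet{ma}. \citet{liuxu} gave the first online algorithm for it, and \citet{tang} studied its penalized version. Known impossibility results for online robust learning exploit states that the source domain rarely or never visits \citep{lu,liuwangxu,he}. With a fail state, the lower bound of \citet{liuwangxu} on average suboptimality is of order $d\sqrt H\min\{H,1/\rho\}/\sqrt K$, which vanishes independently of $|\cS|$. Our instances have a fail state, every policy explores every feature direction, and the error still does not vanish until $K$ is of order $|\cS|$.

\paragraph{KL regularization and constraints}
KL penalties permit fast rates in non-robust problems \citep{zhao,ji}, and non-robust linear MDPs with linear constraints are learnable independently of $|\cS|$ \citep{ghosh}. Robust constrained MDPs are known to be harder to optimize, because the objective and the constraint have different worst cases \citep{kitamura25}; \citet{kitamura26} prove related NP-hardness results. Our obstruction is statistical, and it already occurs in a convex problem. We know of no earlier lower bound that separates a KL budget from a KL penalty in this model.

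\paragraph{Borrowed techniques}
Hiding a random subset of a large state space is a known device, used for offline reinforcement learning by \citet{foster}. In our instances the hidden subset has no effect on the optimal penalized policy and matters only through the budget. Our upper bound starts from the multiplier argument of \citet{everett} and the softmax characterization of \citet{gu}. We do not rely on their regret theorem.

\section{PRELIMINARIES}

The state and action spaces $\cS,\cA$ are finite but arbitrarily large, and the horizon is $H$. Policies are Markov and may be randomized and step-dependent. The reference policy $\piref$ is known and has full support. The learner interacts with the nominal kernel $P^0$ for $K$ episodes, each starting from a state drawn from a distribution $\nu$. We keep the three assumptions of \citet{gu}.

\begin{assumption}[Linear structure]\label{as:lin}
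A known map $\phi$ sends $\cS\times\cA$ to the probability simplex in $\mathbb R^d$. The rewards $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ are known, with $\|\theta_h\|_2\le\sqrt d$. The nominal kernel is $P^0_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i}$ for unknown distributions $\mu^0_{h,i}$, called factors.
\end{assumption}

\begin{assumption}[Fail state]\label{as:fail}
Some state $\sd$ has zero reward and is absorbing under $P^0$.
\end{assumption}

\begin{assumption}[Uniform exploration]\label{as:exp}
In a training episode, $\EE_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\alpha I$ for every policy $\pi$ and step $h$, where $\alpha>0$.
\end{assumption}

\subsection{The Robust Return}

A perturbed kernel $P$ replaces each $\mu^0_{h,i}$ by a distribution $\mu_{h,i}$. In the DRMDP with radius $\rho\in(0,1)$, $P$ is \emph{admissible} if $\TV(\mu_{h,i},\mu^0_{h,i})\le\rho$ for all $h,i$. In the RRMDP with penalty $\sigma>0$, every $P$ is admissible, and $\sigma\sum_i\phi_i(s,a)\TV(\mu_{h,i},\mu^0_{h,i})$ is added to $r_h(s,a)$.

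Performance is measured from a given initial state $s_1$. Let $R_P(\pi)$ be the expected total reward from $s_1$ under $P$. The \emph{robust return} is $R(\pi)=\min_PR_P(\pi)$, over admissible $P$. It is computed by the Bellman recursion \citep{liuxu,tang}
\[
Q^\pi_h(s,a)=r_h(s,a)+\sum_i\phi_i(s,a)\Psi_{h,i}(V^\pi_{h+1}),\qquad V_h^\pi(s)=\langle\pi_h(\cdot|s),Q^\pi_h(s,\cdot)\rangle .
\]
Here $\Psi_{h,i}(V)$ is the minimum of $\mu V$ over the ball for the DRMDP, and the minimum of $\mu V+\sigma\TV(\mu,\mu^0_{h,i})$ for the RRMDP. Both maps are $1$-Lipschitz in the sup norm. Their dual forms \citep{shi,tang} are, respectively,
\begin{equation}\label{eq:dual}
\max_{t\in[\min V,\max V]}\big\{\mu^0_{h,i}[V]_t-\rho(t-\min V)\big\}
\qquad\text{and}\qquad
\mu^0_{h,i}[V]_{\min V+\sigma}.
\end{equation}

\subsection{KL Budgets}

Write $\KL^\pi_h(s)=\KL(\pi_h(\cdot|s)\|\piref_h(\cdot|s))$. For trajectories from $s_1$, let $c_{h,P}(\pi)=\EE_{P,\pi}\KL_h^\pi(s_h)$ and $C_P(\pi)=\sum_hc_{h,P}(\pi)$. The objective of \citet{gu} is $\min_P\{R_P(\pi)-C_P(\pi)/\eta\}$. We instead constrain one of the two costs
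\[
C^\src(\pi)=C_{P^0}(\pi),\qquad C^\tgt(\pi)=\max_{P\text{ admissible}}C_P(\pi).
\]
A bound on $C^\src$ is a \emph{source budget}. A bound on $C^\tgt$ is a \emph{target budget}, which we consider for DRMDPs only. We write $C$ for the cost in force. For $B>0$, let $\OPT(B)=\max\{R(\pi):C(\pi)\le B\}$.

\begin{definition}
For $\kappa\ge1$, a policy $\pi$ is a \emph{$(\kappa,\varepsilon)$-solution} if $C(\pi)\le\kappa B$ and $R(\pi)\ge\OPT(B)-\varepsilon$. Fix $H$, the value of $\rho$ or $\sigma$, and the type of budget. The pair $(\kappa,\varepsilon)$ is \emph{attainable} if, for all $d,\alpha,B$ and $p\in(0,1)$, there is an algorithm with a finite number $K$ of episodes that returns a $(\kappa,\varepsilon)$-solution with probability at least $1-p$ on every instance satisfying Assumptions~\ref{as:lin}--\ref{as:exp}. We let $\varepsilon^*(\kappa)$ be the infimum of the attainable $\varepsilon$.
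\end{definition}

Thus $K$ may depend arbitrarily on every listed parameter, but not on the size of the instance.

\section{ALGORITHM DESIGN}\label{sec:alg}

This section describes the learner that matches our lower bounds.

\subsection{Softmax Policies with a Schedule}

A \emph{schedule} consists of weights $1\ge\lambda_1\ge\dots\ge\lambda_H\ge0$ and caps $b_h\in[0,\infty]$. Given a schedule and $\eta\ge0$, set $\tilde V_{H+1}=0$ and
\begin{equation}\label{eq:soft}
\begin{aligned}
\tilde Q_h(s,a)&=r_h(s,a)+\sum_i\phi_i(s,a)\Psi_{h,i}(\tilde V_{h+1}),\\
\tilde V_h(s)&=\max_{\pi_h(\cdot|s):\ \KL_h^\pi(s)\le b_h}\Big\{\langle\pi_h(\cdot|s),\tilde Q_h(s,\cdot)\rangle-\frac{\KL_h^\pi(s)}{\eta\lambda_h}\Big\}.
\end{aligned}
\end{equation}
If $\eta\lambda_h=0$, only $\piref_h$ is allowed and the penalty is zero. Let $\pi^\eta$ be the maximizing policy. Without caps, $\pi_h^\eta\propto\piref_h\exp(\eta\lambda_h\tilde Q_h)$. We use four kinds of schedule:
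\begin{enumerate}[nosep,label=(S\arabic*)]
\item $\lambda_h=1$ and no caps. This gives the optimal penalized policy of \citet{gu}.
\item $\lambda_h=\mathbf 1\{h\le T\}$ with $T=\lceil\rho^{-1}\log\kappa\rceil$, and no caps.
\item $\lambda_h=(1-\rho)^{h-1}$ and no caps.
\item $\lambda_h=1$, with any caps that are integer multiples of $B/(\rho H)$ and sum to at most $2B/\rho$.
\end{enumerate}
There are at most $3+(2H+1)^H$ schedules. For RRMDPs only (S1) is used.

\subsection{Temperature Search}

\paragraph{Algorithm 1.} The inputs are $\kappa$, $B$, a range $\eta_0$, a mesh $\iota$, a margin $\xi$ and a batch size $n$.
\begin{enumerate}[nosep]
\item Run $\piref$ to collect $2H$ batches of $n$ episodes.
\item For each schedule and each multiple $\eta\in[0,\eta_0]$ of $\iota$, compute a candidate policy from \eqref{eq:soft}. At step $h$, evaluate \eqref{eq:dual} by least-squares regression of $[V(s_{h+1})]_t$ on $\phi(s_h,a_h)$ in batch $h$, with $t$ rounded to a multiple of $\iota$. Clip the $Q$-estimates to $[0,H]$.
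\item Estimate $R$ and $C$ for each candidate by the same backward regression, using batch $H+h$ at step $h$.
\item Among candidates with estimated cost at most $\kappa B-\xi/2$, return one with the largest estimated return. If there is none, return $\piref$.
\end{enumerate}
We analyze only the sample complexity of this procedure.

\section{THEORETICAL RESULTS}

Every instance in the next two theorems has two actions and a uniform reference policy, and satisfies Assumptions~\ref{as:lin}--\ref{as:exp} with $\alpha=1/(200H)$. The algorithms may be adaptive, randomized and computationally unbounded.

\begin{theorem}[No fraction of the improvement is learnable]\label{thm:fraction}
Consider a DRMDP with $H\ge2$ or an RRMDP with $H\ge2\lceil\sigma\rceil+1$, under a source budget. Fix $\kappa\ge1$ and $\tau\in(0,1/8]$. There is $B>0$ with the following property. For every $N$ and every algorithm using $K\le\tau N/2$ episodes, there is an instance with $d=5$ and $|\cS|\le2N+9$ on which, with probability at least $1-e^{-N\tau^2/8}$, the output $\hat\pi$ satisfies
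\[
C(\hat\pi)>\kappa B\qquad\text{or}\qquad R(\hat\pi)-R(\piref)\le4\tau\big(\OPT(B)-R(\piref)\big).
\]
Here $\OPT(B)-R(\piref)$ equals $\tau^2\rho(1-\rho)/(2\kappa)$ for the DRMDP and $\tau^2\sigma/(2\kappa)$ for the RRMDP.
\end{theorem}

To state the sharp rates for DRMDPs, put $L=\min\{H,1/\rho\}$ and
\[
E^\src(\kappa)=\frac1\kappa\min\Big\{\rho H^2,\ H,\ \frac{\log(e\kappa)}\rho\Big\},\qquad
E^\tgt(\kappa)=\frac1\kappa\min\Big\{\rho H^2,\ \frac1\rho\Big\}=\frac{\rho L^2}\kappa .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for DRMDPs with $H\ge4$ and $\rho\le1/4$. Take either a source budget with $\kappa\ge1$ and $E=E^\src(\kappa)$, or a target budget with $1\le\kappa\le\max\{1,L/4096\}$ and $E=E^\tgt(\kappa)$. There is $B>0$ such that, for every $N$ and every algorithm using $K\le cN/\log(e\kappa)$ episodes, there is an instance with $d\le6$ and $|\cS|\le2N+H+10$ on which the output is a $(\kappa,cE)$-solution with probability at most $e^{-cN}$.
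\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:lin}--\ref{as:exp} hold, and let $\kappa\ge1$ and $\zeta,p\in(0,1)$. With suitable inputs, Algorithm~1 returns a $(\kappa,E+\zeta)$-solution with probability at least $1-p$, where
\[
E=\begin{cases}
3E^\src(\kappa)&\text{for a DRMDP with a source budget},\\
2E^\tgt(\kappa)&\text{for a DRMDP with a target budget and }\kappa<6L,\\
0&\text{for a DRMDP with a target budget and }\kappa\ge6L,\\
H/\kappa&\text{for an RRMDP}.
\end{cases}
\]
The number of episodes is polynomial in $H$, $1/\alpha$, $\kappa$, $B$, $1/B$, $1/\zeta$, $\log(d/p)$ and, for DRMDPs, $1/\rho$.
\end{theorem}

Letting $N\to\infty$ in the lower bounds, with $\tau=1/8$ in Theorem~\ref{thm:fraction}, gives the following.

\begin{corollary}[The optimal trade-off]\label{cor:frontier}
For DRMDPs with $H\ge4$ and $\rho\le1/4$:
\begin{enumerate}[nosep,label=(\alph*)]
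\item Under a source budget, $\varepsilon^*(\kappa)\asymp E^\src(\kappa)$ for every $\kappa\ge1$.
\item Under a target budget, $\varepsilon^*(\kappa)\asymp E^\tgt(\kappa)$ for $\kappa\le\max\{1,L/4096\}$, and $\varepsilon^*(\kappa)=0$ for $\kappa\ge6L$.
\end{enumerate}
For RRMDPs with $H\ge2\lceil\sigma\rceil+1$, we have $\sigma/(256\kappa)\le\varepsilon^*(\kappa)\le H/\kappa$.
\end{corollary}

\begin{remark}
At $\rho=1/H$ and $\kappa=1$ the loss is $\Omega(H)$, a constant fraction of the range of returns. The lower bounds also apply online. By a union bound in Lemma~\ref{lem:hidden}, on some instance all $K$ played policies fail together with probability at least $1-Ke^{-cN}$. Half of the episodes start at $s_1$ on average, so a learner that respects the budget has linear regret until $K$ is of order $|\cS|$. On the same instances, the bound stated by \citet{gu} for the penalized objective is $\tilde O(H^3/\sqrt K)$.
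\end{remark}

\begin{remark}
In the DRMDP instance of Theorem~\ref{thm:fraction} with $H=2$, the return is concave in the policy, the cost is convex, and $\piref$ is strictly feasible. The obstruction is therefore not a duality gap. History-dependent policies do not help there either. The first action does not affect the transition, so averaging over it gives a Markov policy with the same return and no larger cost.
\end{remark}

\section{HARD INSTANCES}\label{sec:inst}

All instances have $\cA=\{0,1\}$ and a set $\cD=[N]\times\{0,1\}$ of \emph{decision states}. A hidden vector $\omega\in\{0,1\}^N$ splits $\cD$ into $\cD_+=\{(k,\omega_k):k\in[N]\}$ and $\cD_-=\cD\setminus\cD_+$. All decision states have the same features, and actions have no effect elsewhere. Factors are named by letters: $\mathsf f$ (fail), $\mathsf m$ (main), $\mathsf u$ (useful), $\mathsf g$ (gain) and $\mathsf p$ (pool). We set $\phi(\sd)=\be f$. Any factor distribution not specified below is $\delta_{\sd}$.

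\subsection{One Decision Step}

In both instances, $\phi(s,1)=\be g$ and $\phi(s,0)=\be f$ for $s\in\cD$, and $\gamma\in(0,1/2]$ is a parameter.

\paragraph{Instance I (DRMDP).} Let $\theta_h=\be g$, $\phi(s_1)=(1-\gamma)\be m+\gamma\be u$, and
\[
\mu^0_{1,\mathsf m}=(1-\rho)\delta_{\sd}+\rho\,\Unif(\cD_-),\qquad\mu^0_{1,\mathsf u}=\Unif(\cD_+).
\]
The decision is made at step $2$. The adversary can remove all the mass on $\cD_-$, so divergence spent there earns nothing.

\paragraph{Instance II (RRMDP).} Let $\ell=\lceil\sigma\rceil$ and $\theta_h=(\sigma/\ell)\be g$. Add states $w$ and $x$, with $\phi(s_1)=\be m$, $\phi(w)=\be g$ and $\phi(x)=\be u$. Set $\mu^0_{1,\mathsf m}=(1-\gamma)\delta_w+\gamma\delta_x$ and
\[
(\mu^0_{h,\mathsf g},\mu^0_{h,\mathsf u})=\begin{cases}(\Unif(\cD_-),\Unif(\cD_+))&h=\ell+1,\\(\delta_w,\delta_x)&2\le h\le2\ell,\ h\ne\ell+1.\end{cases}
\]
The decision is made at step $\ell+2$. A trajectory that enters $\cD_-$ has already collected reward $\sigma$, and the truncation in \eqref{eq:dual} discards anything more.

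\subsection{Many Decision Steps}

\paragraph{Instance III (DRMDP).} A main track leaks into a pool at rate $\rho$, and the adversary removes exactly the leak. The pool therefore has large nominal mass and little robust mass. It is used in $J$ successive rounds to hide a small stream that leaves the main track. Set
\[
\ell=\min\{\lfloor H/4\rfloor,\lceil1/\rho\rceil\},\qquad\gamma=\frac{\rho\ell}{512\kappa},\qquad t_j=j(\ell+1),
\]
and take $1\le J\le J_{\max}:=\min\{\lfloor H/(4\ell)\rfloor,\ 1+\lfloor\log_6\kappa\rfloor\}$. Then $t_J+\ell\le H$. For $j\in[J]$, define recursively
\[
m_j=(1-\rho)^{t_j-1}\prod_{i<j}(1-\gamma_i),\qquad\gamma_j=\gamma/m_j .
\]
Appendix~\ref{app:lower} checks that $\sum_j\gamma_j\le1/2$.

The main track consists of states $x_1=s_1,x_2,\dots,x_{H+1}$. We set $\phi(x_{t_j})=(1-\gamma_j)\be m+\gamma_j\be u$ for $j\in[J]$, and $\phi(x_h)=\be m$ otherwise. The pool state $y$ has feature $\be p$ and the reward state $w$ has feature $\be g$. On $\cD$, $\phi(s,1)=\be g$ and $\phi(s,0)=\be p$. Let $\theta_h=\be g$, and let the factors be
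\begin{itemize}[nosep]
\item $\mu^0_{h,\mathsf m}=(1-\rho)\delta_{x_{h+1}}+\rho\delta_y$ for all $h$;
\item $\mu^0_{t_j,\mathsf u}=\Unif(\cD_+)$ and $\mu^0_{t_j,\mathsf p}=\Unif(\cD_-)$ for $j\in[J]$, and $\mu^0_{h,\mathsf p}=\delta_y$ at all other steps;
\item $\mu^0_{h,\mathsf g}=\delta_w$ if $t_j<h<t_j+\ell$ for some $j\in[J]$, and $\mu^0_{h,\mathsf g}=\delta_y$ otherwise.
\end{itemize}
The $j$-th decision is made at step $t_j+1$. Action $1$ earns reward $1$ for $\ell$ steps and action $0$ earns nothing. Both lead to $y$ at step $t_{j+1}$.

\subsection{Enforcing Uniform Exploration}

We complete each instance with one more factor $\mathsf z$, so that $d=5$ for Instances I and II and $d=6$ for Instance III. For each of the $d$ factors $i$, we add a \emph{probe state} $z_i$ with feature $\mathbf e_i$. Set
\[
\mu^0_{h,\mathsf z}=(1-\tfrac1H)\delta_{z_{\mathsf z}}+\tfrac1H\Unif\{z_i:i\neq\mathsf z\},\qquad\nu=\tfrac12\delta_{s_1}+\tfrac12\Unif\{z_i\}.
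\]
Under any policy, every probe state has probability at least $1/(2ed(d-1)H)\ge1/(200H)$ at every step. This gives Assumption~\ref{as:exp}. Under $P^0$, probe states cannot be reached from $s_1$.

\section{CONCLUSION}

The guarantee of \citet{gu} allows either a constraint or a penalty on the transitions, but it needs a penalty on the policy. Under a KL budget, linear features no longer remove the dependence on the number of states. For DRMDPs we found the order of the resulting loss in $H$, $\rho$ and $\kappa$. Two questions remain open. For RRMDPs our bounds match in $\kappa$ but differ by a factor of order $H/\sigma$. For long horizons, history-dependent policies may have a different trade-off from the Markov policies studied here.

\appendix

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:fraction}}

Consider an instance of Section~\ref{sec:inst} with $J$ decision steps. For a policy $\pi$, let $u_j$ and $v_j$ be the averages of the probability of action $1$ over $\cD_+$ and over $\cD_-$ at the $j$-th decision step. We drop the index when $J=1$. By the inequalities of Pinsker and Jensen,
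\begin{equation}\label{eq:pinsker}
\text{the average divergence over $\cD_-$ at the $j$-th decision step is at least }2(v_j-\tfrac12)^2 .
\end{equation}
Call $\pi$ \emph{$\tau$-blind} if $\frac1J\sum_j(u_j-v_j)\le\tau$.

\begin{lemma}\label{lem:hidden}
If $\omega$ is uniformly random and $K\le\tau N/(2J)$, the output of any algorithm is $\tau$-blind with probability at least $1-e^{-N\tau^2/8}$. Hence the same holds for some fixed $\omega$.
\end{lemma}

Throughout, $\pi^\omega$ is the policy that plays action $1$ on $\cD_+$ at the decision steps and equals $\piref$ elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:fraction}]
In Instance I, the factors $\mu_{1,\mathsf m}=\delta_{\sd}$ and $\mu_{1,\mathsf u}=(1-\rho)\Unif(\cD_+)+\rho\delta_{\sd}$ are admissible. Therefore
\begin{equation}\label{eq:RI}
R(\pi)\le\gamma(1-\rho)u .
\end{equation}
Equality holds if $\pi_2$ is constant on $\cD_+$, because every admissible $\mu_{1,\mathsf u}$ keeps mass at least $1-\rho$ there.

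In Instance II, \eqref{eq:dual} truncates values at $\sigma$. At step $\ell+2$, a decision state $s$ has value $\sigma\pi_{\ell+2}(1|s)\le\sigma$. It follows that $V_2^\pi(x)=\sigma u$. The state $w$ earns $\sigma/\ell$ at each of the steps $2,\dots,\ell+1$, so $V_2^\pi(w)\ge\sigma$. Hence $R(\pi)=(1-\gamma)\sigma+\gamma\sigma u$.

Let $(q,A)=(\rho,1-\rho)$ in Instance I and $(q,A)=(1,\sigma)$ in Instance II. Using \eqref{eq:pinsker}, in both cases
\[
R(\pi)-R(\piref)\le\gamma A(u-\tfrac12),\qquad C^\src(\pi)\ge2(1-\gamma)q(v-\tfrac12)^2 .
\]
Take $\gamma=q\tau^2/\kappa$ and $B=\gamma\log2=C^\src(\pi^\omega)$. The policy $\pi^\omega$ attains the first bound with $u=1$, so $\OPT(B)-R(\piref)=\gamma A/2$. If $C^\src(\pi)\le\kappa B$, the second bound gives $|v-\frac12|\le\tau$. If $\pi$ is also $\tau$-blind, then $u-\frac12\le2\tau$, and its improvement is at most $4\tau\cdot\gamma A/2$. Lemma~\ref{lem:hidden} finishes the proof.
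\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We use Instance III in Steps 1--5.

\emph{Step 1: parameters.} Since $\rho\le1/4$ and $\ell\le1/\rho+1$, we have $\rho\ell\le5/4$ and
\begin{equation}\label{eq:par}
1-(1-\rho)^\ell\ge\rho\ell/2,\qquad(1-\rho)^{\ell+1}\ge(3/4)^6\ge1/6 .
\end{equation}
If $\sum_{i<j}\gamma_i\le1/2$, then $m_j\ge6^{-j}/2$ and $\gamma_j\le2\cdot6^j\gamma$. Also $6^J\le6\kappa$, so $\sum_{j\le J}2\cdot6^j\gamma\le15\kappa\gamma<1/2$. By induction, $\sum_{j\le J}\gamma_j\le1/2$.

Under $P^0$ and any policy, the trajectory from $s_1$ is at $x_{t_j}$ at step $t_j$ with probability $m_j$, and at $y$ otherwise. At the $j$-th decision step, $\cD_+$ therefore has mass $\gamma_jm_j=\gamma$, and $\cD_-$ has mass $1-m_j\ge\rho\ell/2$. With \eqref{eq:pinsker},
\begin{equation}\label{eq:cost}
C^\src(\pi^\omega)=J\gamma\log2,\qquad C^\src(\pi)\ge\rho\ell\sum_j(v_j-\tfrac12)^2 .
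\end{equation}

\emph{Step 2: a fixed adversary.} Let $P^\circ$ be $P^0$ without the leak, so that $\mu^\circ_{h,\mathsf m}=\delta_{x_{h+1}}$. Let $P^\dagger$ have factors $(1-\rho)\mu^\circ_{h,i}+\rho\delta_{\sd}$. This kernel is admissible. It is $P^\circ$ with independent failure at rate $\rho$.

Under $P^\dagger$, action $1$ earns $G=\sum_{i=0}^{\ell-1}(1-\rho)^i$ within its round, and $G\ge\ell/2$ by \eqref{eq:par}. At the $j$-th decision step, $\cD_+$ has mass $(1-\rho)\gamma$. The set $\cD_-$ is reached only by survivors that entered $\cD_+$ in an earlier round. Its mass is $(1-\rho)\gamma\beta_j$, where $\beta_j=\sum_{i=1}^{j-1}(1-\rho)^{i(\ell+1)}$. Thus every policy has
\begin{equation}\label{eq:ret}
R(\pi)\le R_{P^\dagger}(\pi)=(1-\rho)\gamma G\sum_j(u_j+\beta_jv_j).
\end{equation}
We have $\beta_1=0$. If $J\ge2$, then $\ell\le H/8<\lfloor H/4\rfloor$, so $\ell=\lceil1/\rho\rceil$ and $\beta_j\le1/(e-1)$. In all cases $0\le\beta_j\le1$.

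\emph{Step 3: $P^\dagger$ is a worst case for $\pi^\omega$.} Let $V^\dagger$ be the value of $\pi^\omega$ under $P^\dagger$, and put $A_h=G\sum_{j:t_j\ge h}(1-\rho)^{t_j+1-h}$. From $y$, every remaining decision is made in $\cD_-$, so $V_h^\dagger(y)=A_h/2$. From $x_h$, the chain $P^\circ$ leaves the main track with probability at most $\sum_j\gamma_j\le1/2$. Hence $V^\dagger_h(x_h)\le A_h/2=V_h^\dagger(y)$.

We show by backward induction that the robust value of $\pi^\omega$ equals $V^\dagger$ outside the probe states. Robust values are nonnegative, and an admissible factor keeps mass at least $1-\rho$ on the support of $\mu^0_{h,i}$. So for $i\ne\mathsf z$, its expected next value is at least $1-\rho$ times the minimum of $V^\dagger_{h+1}$ on that support. The factor of $P^\dagger$ attains this bound. Indeed, for $i=\mathsf m$ the minimum is at $x_{h+1}$, and for the other factors $V^\dagger_{h+1}$ is constant on the support. Thus \eqref{eq:ret} is an equality for $\pi^\omega$, which has $u_j=1$ and $v_j=1/2$.

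\emph{Step 4: the loss.} Suppose $B\le9J\gamma\log2$, $C^\src(\pi)\le\kappa B$ and $\pi$ is $\frac18$-blind. By \eqref{eq:cost},
\[
\frac1J\sum_j(v_j-\tfrac12)^2\le\frac{9\log2}{512}<\frac1{64},\qquad\text{so}\qquad\frac1J\sum_j|v_j-\tfrac12|\le\frac18 .
\]
Blindness then gives $\frac1J\sum_ju_j\le3/4$. By Steps 2 and 3,
\begin{equation}\label{eq:loss}
R(\pi^\omega)-R(\pi)\ge(1-\rho)\gamma G\sum_j\big(1-u_j-|v_j-\tfrac12|\big)\ge\frac{(1-\rho)\gamma GJ}8\ge2^{-14}\,\frac{\rho\ell^2J}\kappa .
\end{equation}
Since $J\le\log(e\kappa)$, Lemma~\ref{lem:hidden} with $\tau=1/8$ applies whenever $K\le N/(16\log(e\kappa))$. It remains to choose $J$ and $B$ so that $\pi^\omega$ is feasible.

\emph{Step 5: the two budgets.} For a source budget, take $J=J_{\max}$ and $B=J\gamma\log2$. If $\ell=\lfloor H/4\rfloor$, then $\rho\ell^2J\ge\rho H^2/64$. Otherwise $\rho\ell\ge1$, and $\rho\ell^2J\ge\ell J\ge\min\{H/8,\log(e\kappa)/(3\rho)\}$. So \eqref{eq:loss} is at least $2^{-20}E^\src(\kappa)$.

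For a target budget with $\kappa\le L/4096$, take $J=1$ and $B=9\gamma\log2$. Since $\ell\ge L/8$, we have $\rho\le\gamma$. Fix an admissible $P$ and write $t=t_1$. Each factor of $P$ gives any set at most $\rho$ more mass than the nominal factor does. Starting from $s_1$, this yields in turn
\begin{gather*}
\Pr(s_{t-1}=z_{\mathsf z})\le\rho H,\qquad\Pr(s_t=z_{\mathsf u})\le\rho+\tfrac1H\Pr(s_{t-1}=z_{\mathsf z})\le2\rho,\\
\Pr(s_{t+1}\in\cD_+)\le\rho+\gamma_1+\Pr(s_t=z_{\mathsf u})\le3\rho+6\gamma\le9\gamma .
\end{gather*}
Here $\gamma_1\le6\gamma$ by \eqref{eq:par}. Thus $C^\tgt(\pi^\omega)\le B$. Because $C^\src\le C^\tgt$, Step 4 applies to every blind policy with $C^\tgt(\pi)\le\kappa B$, and \eqref{eq:loss} is at least $2^{-20}E^\tgt(\kappa)$.

\emph{Step 6: a target budget with $\kappa=1$ and $L<4096$.} Here $E^\tgt(1)\le2^{24}\rho$, so a loss of order $\rho$ suffices. Use Instance I with $\gamma/(1-\gamma)=\rho/5$. Let
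\[
B=(\gamma+(1-\gamma)\rho)\log2=1.2(1-\gamma)\rho\log2,
\]
so that $C^\tgt(\pi^\omega)\le B$. The factor $\mu_{1,\mathsf m}=(1-2\rho)\delta_{\sd}+2\rho\Unif(\cD_-)$ is admissible, which gives $C^\tgt(\pi)\ge4(1-\gamma)\rho(v-\frac12)^2$. A feasible policy thus has $v\le\frac12+\sqrt{0.3\log2}<0.96$. If it is $0.02$-blind, then $u\le0.98$. By \eqref{eq:RI}, it loses at least $0.02\gamma(1-\rho)\ge\rho/400$. Lemma~\ref{lem:hidden} with $\tau=0.02$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma says that the family of Section~\ref{sec:alg} contains a good policy. The second says that Algorithm~1 competes with the whole family.

\begin{lemma}\label{lem:exist}
Let $\chi\in(0,1/6]$ and $\eta_0=\kappa B/(\rho\chi)$, where $\rho$ is read as $1$ for RRMDPs. For some schedule and some $\eta\in[0,\eta_0]$,
\[
C(\pi^\eta)\le(1-\chi)\kappa B\qquad\text{and}\qquad R(\pi^\eta)\ge\OPT(B)-\frac E{1-\chi}-2\chi H .
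\]
\end{lemma}

\begin{lemma}\label{lem:learn}
Let $\xi\in(0,1)$. There are a mesh $\iota$ and a batch size $n$, polynomial in $H$, $1/\alpha$, $\eta_0$, $1/\xi$ and $\log(d/p)$, for which the following holds with probability at least $1-p$. The output of Algorithm~1 has $C(\hat\pi)\le\kappa B$. Moreover, $R(\hat\pi)\ge R(\pi^\eta)-\xi$ for every schedule and every $\eta\in[0,\eta_0]$ with $C(\pi^\eta)\le\kappa B-\xi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\chi=\zeta/(16H)$ and $\xi=\min\{\chi B,\zeta/2\}$. Since $E\le3H$, the policy of Lemma~\ref{lem:exist} loses at most $E+8\chi H=E+\zeta/2$. Its cost is at most $\kappa B-\xi$. Now apply Lemma~\ref{lem:learn}.
\end{proof}

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:hidden}}

\begin{proof}
Only the factors $\Unif(\cD_\pm)$ depend on $\omega$. Simulate each transition by first drawing a factor index from $\phi(s,a)$. A draw from $\Unif(\cD_\pm)$ is then simulated by choosing $k\in[N]$ uniformly and reading $\omega_k$. At most $JK\le\tau N/2$ bits are read. Condition on the whole simulation, including the learner's randomness. The output is then fixed, and the unread bits are independent and uniform.

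Let $\bar\pi(s)$ be the output's probability of action $1$ at $s$, averaged over the decision steps. Then
\[
\frac1J\sum_j(u_j-v_j)=\frac1N\sum_{k=1}^N\big[\bar\pi(k,\omega_k)-\bar\pi(k,1-\omega_k)\big].
\]
The read bits contribute at most $\tau/2$. The other summands are independent, centered and bounded by $1$. By Hoeffding's inequality, they contribute more than $\tau/2$ with probability at most $e^{-N\tau^2/8}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}

We need two supporting lemmas. A policy \emph{respects} a schedule if it obeys the caps and equals $\piref$ at the steps with $\lambda_h=0$.

\begin{lemma}\label{lem:saddle}
Fix a schedule and $\eta>0$. Then $\tilde V_h\ge0$. There is an admissible $P^\dagger$, whose factors satisfy $\mu^\dagger_{h,i}(s)\le\mu^0_{h,i}(s)$ for $s\ne\sd$, such that
\begin{equation}\label{eq:saddle}
R_P(\pi^\eta)-\sum_h\frac{c_{h,P}(\pi^\eta)}{\eta\lambda_h}\ \ge\ \tilde V_1(s_1)\ \ge\ R_{P^\dagger}(\pi)-\sum_h\frac{c_{h,P^\dagger}(\pi)}{\eta\lambda_h}
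\end{equation}
for every admissible $P$ and every $\pi$ that respects the schedule. For DRMDPs, in addition:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\mu^\dagger_{h,i}=(1-\rho)\mu^\circ_{h,i}+\rho\delta_{\sd}$ for an admissible kernel $P^\circ$ under which $\sd$ is absorbing;
\item $C^\tgt(\pi^\eta)\le\eta\,(\sum_h\lambda_h+1/\rho)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stable}
Fix the caps. For functions $f_h:\cS\times\cA\to[0,F]$, let $\pi^f$ maximize $\langle\pi_h(\cdot|s),f_h(s,\cdot)\rangle-\KL^\pi_h(s)$ subject to the caps. Then $\KL_h^{\pi^f}\le F$. Each of $R(\pi^f)$, $C^\src(\pi^f)$ and $C^\tgt(\pi^f)$ is $2H^2(F+1)$-Lipschitz in $f$ for the sup norm. Moreover, $\tilde Q_h$ is $H^3$-Lipschitz in $\eta$. In particular, $R(\pi^\eta)$ and $C(\pi^\eta)$ are continuous in $\eta\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Write $\OPT=\OPT(B)$ and $B'=(1-\chi)\kappa B$. Let $\pi^*$ attain $\OPT$, and let $\pi'$ be $\pi^*$ changed to $\piref$ at $\sd$. Under $P^\dagger$, the state $\sd$ is absorbing and earns nothing, and every other state is at most as likely as under $P^0$. Hence
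\begin{equation}\label{eq:comp}
R_{P^\dagger}(\pi')\ge\OPT,\qquad C_{P^\dagger}(\pi')\le C^\src(\pi^*)\le B .
\end{equation}
So whenever $\lambda_h\equiv1$ and $\pi'$ respects the caps, \eqref{eq:saddle} gives
\begin{equation}\label{eq:key}
R_P(\pi^\eta)\ge\OPT+\frac{C_P(\pi^\eta)-B}\eta\qquad\text{for every admissible }P.
\end{equation}
In particular $R(\pi^\eta)\ge\OPT-B/\eta$.

\emph{Schedule (S1), either budget.} Let $\Delta=\min\{H,\rho H^2\}$ for DRMDPs and $\Delta=H$ for RRMDPs. In a DRMDP, the laws of $(s_h,a_h)$ under two admissible kernels differ by at most $2\rho(h-1)$ in total variation. Thus $R_P-R\le\Delta$ for every admissible $P$. In an RRMDP this holds for $P=P^0$, the only case we need.

Let $\eta_1=B'/\Delta$. If $C(\pi^{\eta_1})\le B'$, this policy is feasible and loses at most $\Delta B/B'$. Otherwise, since $C(\pi^0)=0$, continuity gives $\eta\in(0,\eta_1)$ with $C(\pi^\eta)=B'$. Apply \eqref{eq:key} to the kernel $P$ that realizes this cost:
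\[
\OPT-R(\pi^\eta)\le\Delta-(B'-B)/\eta .
\]
If $B'\ge B$, the right side is at most $\Delta-(B'-B)/\eta_1=\Delta B/B'$. If $B'<B$, then \eqref{eq:saddle} and $\tilde V_1\ge0$ give $B'/\eta\le R_P(\pi^\eta)\le H$. The right side is then at most $\Delta+H(B/B'-1)\le\Delta B/B'+2\chi H$. In every case the loss is at most $\Delta/((1-\chi)\kappa)+2\chi H$.

\emph{Schedule (S2), source budget.} Take $\eta=B'/(T+1/\rho)$. The cost is at most $B'$ by Lemma~\ref{lem:saddle}(ii). Under $P^\dagger$, the probability of not having failed at step $h$ is at most $(1-\rho)^{h-1}$. Switching $\pi'$ to $\piref$ after step $T$ therefore lowers $R_{P^\dagger}$ by at most $(1-\rho)^T/\rho\le1/(\rho\kappa)$, and it does not raise $C_{P^\dagger}$. By \eqref{eq:saddle} and \eqref{eq:comp}, the loss is at most
\[
\frac1{\rho\kappa}+\frac B\eta\le\frac{3+\log\kappa}{(1-\chi)\rho\kappa}\le\frac{3\log(e\kappa)}{(1-\chi)\rho\kappa}.
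\]

\emph{Schedule (S3), target budget.} Take $\eta=\rho B'/2$, so that the cost is again at most $B'$. By Lemma~\ref{lem:saddle}(i), $c_{h,P^\dagger}(\pi')=(1-\rho)^{h-1}c_{h,P^\circ}(\pi')$. Since $P^\circ$ is admissible,
\[
\sum_hc_{h,P^\dagger}(\pi')/\lambda_h=C_{P^\circ}(\pi')\le C_{P^\circ}(\pi^*)\le B .
\]
By \eqref{eq:saddle}, the loss is at most $B/\eta=2/((1-\chi)\rho\kappa)$.

\emph{Schedule (S4), target budget with $\kappa\ge6L$.} We may assume that $\pi^*_1=\piref_1$ outside $s_1$. Let $b_h^*=\max_s\KL_h^{\pi^*}(s)$. The adversary can mix every factor, with weight $\rho$, with the point mass at a state that attains the next step's maximum. This shows $\rho\sum_hb_h^*\le B$. Round each $b^*_h$ up to a multiple $b_h$ of $B/(\rho H)$. The result is a schedule of type (S4) that $\pi'$ respects, so \eqref{eq:key} holds. Any policy that obeys these caps satisfies, for all admissible $P,P'$,
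\[
C_P\le2B/\rho,\qquad|C_P-C_{P'}|\le\sum_h2\rho(h-1)b_h\le4HB .
\]
Let $\eta$ be the smallest value with $R(\pi^\eta)\ge\OPT-\chi$. By \eqref{eq:key}, $\eta\le B/\chi$. If $\eta=0$, the cost is zero. Otherwise $R(\pi^\eta)=\OPT-\chi$ by continuity. Applying \eqref{eq:key} to a kernel $P$ that attains $R(\pi^\eta)$ gives $C_P(\pi^\eta)\le B$. Hence
\[
C^\tgt(\pi^\eta)\le\min\{2/\rho,\ 1+4H\}B\le5LB\le B' .
\]

All values of $\eta$ used above are at most $\eta_0$. Taking the best applicable schedule proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:learn}}

\begin{proof}
Put $F=\eta_0H$ and $M=H(F+1)$. Consider one batch and its step $h$. By Assumption~\ref{as:exp} and the matrix Chernoff bound \citep{tropp}, the Gram matrix satisfies $\Lambda\succeq(\alpha n/2)I$ except with probability $de^{-\alpha n/8}$. Let $V:\cS\to[0,M]$ be independent of the batch. Given the design, the least-squares error for $\mu^0_{h,i}[V]_t$ is a weighted sum of independent centered variables of range at most $M$. The squared weights sum to $(\Lambda^{-1})_{ii}\le2/(\alpha n)$. By Hoeffding's inequality, the error exceeds $\iota$ with probability at most $2\exp(-\alpha n\iota^2/M^2)$.

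If the error is at most $\iota$ for all $i$ and all multiples $t\le M+\iota$ of $\iota$, it is at most $2\iota$ for all $t\ge0$. By \eqref{eq:dual}, we then know $\Psi_{h,i}(V)$ and $\mu^0_{h,i}V$ to within $2\iota$. The cost $C^\src$ obeys the nominal Bellman recursion. The cost $C^\tgt$ obeys the recursion with a maximum over each ball, because the features are nonnegative and the factors are chosen independently. That maximum equals $M-\Psi_{h,i}(M-V)$, so it is estimated equally well. In step 3 of the algorithm, we clip value estimates to $[0,M]$, which contains their true range.

Every function regressed on a batch is determined by other batches. A union bound over steps, factors, levels $t$, schedules and grid values of $\eta$ makes all estimates accurate with probability $1-p$, for $n$ polynomial in $H$, $M$, $1/\alpha$, $1/\iota$ and $\log(d/p)$. All recursions are nonexpansive, so their total errors are at most $2H\iota$.

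Fix a schedule and $\eta\le\eta_0$, and take a grid point within $\iota$ of $\eta$. The corresponding candidate is $\pi^f$ for some $f$ with
\[
\|f_h-\eta\lambda_h\tilde Q_h\|_\infty\le H\iota+\eta_0(H^3\iota+2H\iota)\le3(1+\eta_0)H^3\iota .
\]
Choose $\iota=\xi/(24H^5(F+1)(1+\eta_0))$. By Lemma~\ref{lem:stable}, the candidate's return and cost are within $\xi/4$ of those of $\pi^\eta$. All evaluation errors are also at most $\xi/4$. So if $C(\pi^\eta)\le\kappa B-\xi$, the candidate passes the cost test, and the output has return at least $R(\pi^\eta)-3\xi/4$. Any candidate that passes the test has true cost at most $\kappa B$, and so does $\piref$.
\end{proof}

\section{Proof of Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:saddle}}

\begin{proof}
The reference policy is feasible in \eqref{eq:soft}, and every factor used by $\sd$ equals $\delta_{\sd}$. By induction, $0\le\tilde V_h\le H-h+1$ and $\tilde V_h(\sd)=0$. We choose $\mu^\dagger_{h,i}$ to attain $\Psi_{h,i}(\tilde V_{h+1})$ as follows.

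For RRMDPs, move the mass of $\{\tilde V_{h+1}>\sigma\}$ to $\sd$. This attains \eqref{eq:dual}.

For DRMDPs, let $(1-\rho)\mu^\circ_{h,i}$ be a sub-measure of $\mu^0_{h,i}$ of mass $1-\rho$ that minimizes the integral of $\tilde V_{h+1}$. Define $\mu^\dagger_{h,i}$ as in (i). Both $\mu^\circ_{h,i}$ and $\mu^\dagger_{h,i}$ share this sub-measure with $\mu^0_{h,i}$, so both are admissible. Every admissible factor shares some sub-measure of mass $1-\rho$ with $\mu^0_{h,i}$. Since $\tilde V_{h+1}\ge0=\tilde V_{h+1}(\sd)$, the factor $\mu^\dagger_{h,i}$ is a minimizer. If $\mu^0_{h,i}=\delta_{\sd}$, then $\mu^\circ_{h,i}=\delta_{\sd}$. This proves (i), and it also gives $\tilde V_h\le1/\rho$ by induction.

Under any admissible $P$, the one-step backup of $\tilde V_{h+1}$ is at least $\tilde Q_h$. Backward induction gives the left inequality in \eqref{eq:saddle}. Under $P^\dagger$ the backup equals $\tilde Q_h$. So \eqref{eq:soft} is the optimality equation for the fixed kernel $P^\dagger$, which gives the right inequality.

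For (ii), fix an admissible $P$ and let $Y_h=\EE_{P,\pi^\eta}\tilde V_h(s_h)\in[0,1/\rho]$. The one-step inequality and $r_h\le1$ give $c_{h,P}(\pi^\eta)\le\eta\lambda_h(1+Y_{h+1}-Y_h)$. Summing by parts, with $Y_{H+1}=0$,
\[
C_P(\pi^\eta)\le\eta\Big(\sum_h\lambda_h+\sum_{h=2}^H(\lambda_{h-1}-\lambda_h)Y_h\Big)\le\eta\Big(\sum_h\lambda_h+\frac1\rho\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Fix $(h,s)$, and let $\|f-f'\|_\infty\le\epsilon$. The divergence is $1$-strongly convex in $\ell_1$ and the capped set is convex. Hence the two maximizers are within $\epsilon$ in $\ell_1$. Without a cap, $\log(\pi^f/\piref)=f-\log\EE_{\piref}e^f$. This function is bounded by $F$ in absolute value and moves by at most $2\epsilon$. So the divergence is at most $F$ and moves by at most $\epsilon(F+2)$. With a cap $b_h$, the divergence of the maximizer is the minimum of $b_h$ and the uncapped divergence, so the same bounds hold.

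For any fixed $P$, the two trajectory laws are within $\epsilon H$ in total variation. Thus $C_P$ moves by at most $\epsilon H\cdot HF+\epsilon H(F+2)\le2\epsilon H^2(F+1)$. The robust Bellman recursion has $0\le Q^\pi_h\le H$ and is nonexpansive, so $R$ moves by at most $\epsilon H^2$.

Finally, fix $Q(s,\cdot)$ with values in $[0,H]$. Let $\Phi(\beta)$ be the maximum in \eqref{eq:soft} when $\eta\lambda_h=\beta$, and let $\pi_\beta$ attain it. The function $\Phi$ is nondecreasing. For $0\le\beta'<\beta$, the mixture $\frac{\beta'}\beta\pi_\beta+(1-\frac{\beta'}\beta)\piref$ obeys the cap. By convexity of the divergence,
\[
\Phi(\beta)-\Phi(\beta')\le\Big(1-\frac{\beta'}\beta\Big)\langle\pi_\beta-\piref,Q\rangle\le(\beta-\beta')H^2 ,
\]
where we used $\|\pi_\beta-\piref\|_1\le\beta H$ from the first paragraph. Adding these errors over $H$ steps shows that $\tilde Q_h$ is $H^3$-Lipschitz in $\eta$. Continuity follows because $\pi^\eta=\pi^f$ for $f_h=\eta\lambda_h\tilde Q_h$.
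\end{proof}

\end{document}
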